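# STATIONARY RULES IN DENUMERABLE REPLACEMENT PROCESSES

Claude

*Autonomous unpublished manuscript*

## NONTECHNICAL SUMMARY

A machine is inspected once a period and is then kept or replaced. Its condition takes countably many values and changes according to a Markov chain. Costs are bounded, and we wish to minimize the expected long run average cost. A policy is stationary if the probability of replacing depends only on the present condition.

Ross showed that an optimal policy exists if one may consult a clock. He also gave a process, with two ways of operating in infinitely many states, for which no stationary policy is optimal. We ask whether this can happen in the machine problem itself. It cannot, whatever the chain. However, the optimal stationary policy may have to randomize and to give each machine an infinite expected life.

More generally, we allow finitely many actions in each state, one of which is replacement. We give a necessary and sufficient condition for a stationary policy to be optimal. When it fails, no policy with finite memory is optimal. Failure also requires an infinite path of states along which both choice and chance keep occurring.

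The final section shows that stationary optimal policies can converge very slowly, and that expected costs cannot be replaced by realized costs.

## Introduction

We consider a process whose state $X_t$, $t=0,1,\dots$, lies in a denumerable set $I$. Each state has finitely many actions. If action $\Delta_t=K$ is chosen in state $i$, a cost $C(i,K)$ is paid and the next state is $j$ with probability $P(i,j:K)$. Costs are bounded, and we normalize them so that $0\le C\le 1$. We write $C_t=C(X_t,\Delta_t)$.

Throughout, the process is a *replacement process* in the sense of Ross [13]: $X_0=0$, and every state has an action $a_0$ with $P(i,0:a_0)=1$. States that cannot be reached from 0 are discarded. The *machine problem* is the case in which each state has just one other action, "keep".

A rule may use the whole history and may randomize. It is *stationary* if the law of $\Delta_t$ given the history depends only on $X_t$, and *stationary deterministic* if in addition it does not randomize. It has *finite memory* if it carries a variable $Z_t$ with finitely many values, draws $\Delta_t$ from a law depending on $(X_t,Z_t)$, and draws $Z_{t+1}$ from a law depending on $(X_t,Z_t,\Delta_t,X_{t+1})$. For the initial state $i$, put

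$$\varphi(i,R)=\limsup_{N\to\infty}\frac1N E_R\sum_{t<N}C_t,\qquad g=\inf_R\varphi(0,R).$$

A rule is *optimal* if $\varphi(0,R)=g$.

Taylor [16] obtained stationary deterministic optimal rules when the mean time between replacements may be taken to be bounded. Derman [4] asked whether one ever needs to leave the class of stationary rules. Ross [13] proved that every replacement process has an optimal non-random Markov rule. In his Example 4.4 a randomized stationary rule is optimal but no deterministic one is, and in his Example 5.1 no stationary rule is optimal. Further counterexamples are in [7] and [14].

Later existence theorems give sufficient conditions. They rest on an optimality inequality (Sennott [15]; Feinberg, Kasyanov and Zadoianchuk [6]), on tightness of occupation measures (Borkar [3]; Yu [18]), or on continuity in the rule (Xia, Guo and Cao [17]). Bergman [2] studied when the same stopping rule may be applied to every unit. For impulse control and restart problems, Palczewski and Stettner [11] and Avrachenkov, Piunovskiy and Zhang [1] impose ergodicity conditions on the uncontrolled process. Mayr and Munday [10] study memory requirements for a different, pathwise, objective.

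The existence theorems just mentioned yield a deterministic rule or an optimal invariant probability. The machine problem need have neither (Example 5.1 below), so they cannot answer our question.

The first section expresses $g$ through invariant measures. The second constructs an optimal null recurrent rule when no finite set of states affects $g$. The third gives the necessary and sufficient condition. The fourth shows that every counterexample contains a path like the one in Ross's example, and this settles the machine problem. The fifth gives two examples.

The first section is in substance known, combining ideas from [13] and [3]. The fourth uses Doob's $h$-transform and the distinction of Dubins and Savage [5] between conserving value and collecting it. Escape of mass also governs the existence of optimal invariant measures in ergodic optimization [12]. To our knowledge, Theorems 2.2, 3.1 and 4.1 and Corollary 4.2 are new.

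## 1. Flows

For a bounded cost function $c$, let $g(c)$ be the value of $g$ with $c$ in place of $C$. A *plan* is a rule together with a stopping time $\tau$ of finite mean. Both may use auxiliary randomization.

**Lemma 1.1:** For each bounded $c$ and each state $i$ there is $b(i)<\infty$ such that every plan started at $i$ satisfies

$$E\sum_{t<\tau}\big(c_t-g(c)\big)\ge -b(i).$$

In particular, $\liminf_N N^{-1}E\sum_{t<N}c_t\ge g(c)$ for every rule and every initial state.

**Proof:** We may assume $0\le c\le M$. Given a plan from 0, follow it, replace at time $\tau$, and repeat. The renewal reward theorem gives $g(c)(E\tau+1)\le E\sum_{t<\tau}c_t+M$. Thus $b(0)=M$ will do.

For general $i$, some rule is in state $i$ at some time $n$ with probability $p>0$. Follow it until time $n$, then use the given plan if $X_n=i$ and stop otherwise. The case already proved shows that $b(i)=(n+1)M/p$ will do. QED

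For a nonnegative function $m$ of state-action pairs, write $m(i)=\sum_K m(i,K)$ and $m\cdot c=\sum m(i,K)c(i,K)$. Let $R[m]$ be the stationary rule which takes $K$ at $i$ with probability $m(i,K)/m(i)$, and takes $a_0$ if $m(i)=0$.

**Definition:** $m$ is a *flow* if it has finite total mass and

$$m(j)=\sum_{i,K}m(i,K)P(i,j:K)\quad\text{for all } j.$$

It is a *unit flow* if its mass is 1. It is *regular* if, for some $\alpha>0$, $m(i,a_0)\ge\alpha\, m(i)$ for all $i$.

The state marginal of a flow $m$ is invariant under $R[m]$. Finite sums of regular flows are regular. If $m$ is nonzero and regular, then $m(0)>0$ and $R[m]$ replaces with probability at least $\alpha$ in every state. The law of $X_t$ under $R[m]$ is then within $(1-\alpha)^t$ of the normalized marginal of $m$. Distances between laws are always in total variation.

**Lemma 1.2:** $g(c)$ is the infimum of $\mu\cdot c$ over all unit flows, and also over all regular unit flows.

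**Proof:** Under $R[\mu]$ with initial law $\mu$, the expected cost in each period is $\mu\cdot c$. Lemma 1.1 and Fatou's lemma give $\mu\cdot c\ge g(c)$.

Conversely, for a rule $R$ started at 0 and $0<\beta<1$, put

$$\rho(i,K)=(1-\beta)\sum_t\beta^tP_R(X_t=i,\Delta_t=K),\qquad \mu(i,K)=\beta\rho(i,K)+(1-\beta)\rho(i)1\{K=a_0\}.$$

Then

$$\mu(j)=\rho(j)=(1-\beta)1\{j=0\}+\beta\sum_{i,K}\rho(i,K)P(i,j:K),$$

so $\mu$ is a regular unit flow. As $\beta\to1$, we have $\mu\cdot c-\rho\cdot c\to0$. By the Abelian inequality, $\limsup\rho\cdot c$ is at most the average cost of $R$. QED

We say that $g$ is *attained* if $\mu\cdot C=g$ for some unit flow $\mu$.

**Lemma 1.3:** If $g$ is attained, there is a stationary deterministic rule $R$ with $\varphi(i,R)=g$ for all $i$.

**Proof:** Every nonempty closed bounded convex subset of $\ell^1$ has an extreme point (Lindenstrauss [9]). Let $\mu$ be an extreme point of the set of unit flows with cost $g$. By Lemma 1.2 it is extreme among all unit flows.

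The restriction of $\mu$ to a recurrent class of $R[\mu]$ is a flow. Hence $\mu$ lives on a single positive recurrent class $S$.

Fix $s\in S$. For $\mu(s,K)>0$, let $m_K$ count the expected uses of each pair in an excursion from $s$ to $s$ which starts with $K$ and then follows $R[\mu]$. The $m_K$ are flows, no two are proportional, and $\mu=\sum_K\mu(s,K)m_K$. So there is only one such $K$, and $R[\mu]$ is deterministic on $S$.

Use this rule on $S$. Along a shortest possible path from 0 to $S$, use the actions of that path. Elsewhere use $a_0$. From every state, $S$ is then reached with probability 1. QED

## 2. On the existence of an optimal null recurrent rule

**Definition:** A finite set $F\subset I$ is *essential* if $g(C+1_F)>g$. Here $1_F$ is a surcharge of one unit for each period spent in $F$.

By Lemma 1.2, $F$ fails to be essential exactly when there are regular unit flows with $\mu\cdot C$ arbitrarily near $g$ and $\mu(F)$ arbitrarily small. Any finite set containing an essential set is essential.

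Write $\langle m,m'\rangle=\sum_i\min\{m(i),m'(i)\}$ for the overlap of $m$ and $m'$.

**Lemma 2.1:** Let $m$ be a flow with $m(0)>0$, and let $m'\ge m$ be finite at each pair. The processes started at 0 under $R[m]$ and $R[m']$ can be coupled so that $X_0,\Delta_0,\dots,\Delta_{T-1},X_T$ agree except with probability at most

$$T\,\langle m,m'-m\rangle/m(0).$$

**Proof:** The initial law is at most $m(\cdot)/m(0)$, which is invariant under $R[m]$. Hence $P_{R[m]}(X_t=i)\le m(i)/m(0)$ for all $t$.

In state $i$ the two actions can be made to agree with probability at least $m(i)/m'(i)$. So the probability that the first disagreement occurs at a given time is at most

$$\sum_{i:\,m(i)>0}\frac{m(i)}{m(0)}\,\frac{m'(i)-m(i)}{m'(i)}\le\frac{\langle m,m'-m\rangle}{m(0)}.\qquad\text{QED}$$

**Theorem 2.2:** If no finite set is essential, there is a stationary rule $R$ such that $E_RC_t\to g$ from every initial state. Under $R$, state 0 is null recurrent.

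**Proof:** We add up nearly optimal unit flows. Each new summand will barely affect the early behavior of the rule, and will barely move its equilibrium.

Let $\mu_1$ be any regular unit flow and put $a=\mu_1(0)>0$. Suppose $m_n=\mu_1+\dots+\mu_n$ has been defined and is regular with constant $\alpha_n$. Choose an integer $T_n>T_{n-1}$, where $T_0=0$, with $(1-\alpha_n)^{T_n}\le1/n$. Then choose a regular unit flow $\mu_{n+1}$ with

$$\mu_{n+1}\cdot C<g+1/n,\qquad \langle m_n,\mu_{n+1}\rangle\le a\,2^{-n-1}/T_n.$$

This is possible because $m_n$ has arbitrarily little mass outside a suitable finite set, and that set is not essential.

Put $m=\sum_k\mu_k$. For every $n$,

$$\sum_{k\ge n}\langle m_n,\mu_{k+1}\rangle\le\sum_{k\ge n}\langle m_k,\mu_{k+1}\rangle\le a\,2^{-n}/T_n.\tag{1}$$

If $m_n(i)>0$, then (1) shows that $\sum_k\mu_k(i)$ converges. So $m$ is finite at each pair. Let

$$R=R[m],\qquad R_n=R[m_n],\qquad \nu_n=m_n/n.$$

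The overlap is subadditive in each argument. By (1) and Lemma 2.1, each of $R$ and $R_{n+1}$ can be coupled with $R_n$ up to time $T_n$, with failure probability at most $2^{-n}$.

Start at 0. Under $R_n$, the law of $X_{T_n}$ is within $1/n$ of the marginal of $\nu_n$. Also $\nu_n$ is within $1/(n+1)$ of $\nu_{n+1}$. So under $R_{n+1}$, the law of $X_{T_n}$ is within $2^{-n}+2/n$ of the marginal of $\nu_{n+1}$.

That marginal is invariant under $R_{n+1}$, so the distance cannot increase afterwards. Coupling $R$ with $R_{n+1}$ up to time $T_{n+1}$ now gives

$$\big\|\operatorname{law}_R(X_t,\Delta_t)-\nu_{n+1}\big\|\le 2^{-n-1}+2^{-n}+2/n\qquad (T_n\le t<T_{n+1}).$$

Since $\nu_n\cdot C\to g$, we obtain $E_RC_t\to g$. Since $\nu_n(i)\le m(i)/n$, we also obtain $P_R(X_t=i)\to0$ for each $i$.

Under $R$, a replacement occurs before time $T_n$ with probability at least $1-1/n-2^{-n}$. Thus 0 is recurrent, and therefore null recurrent.

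If $m(i)>0$, then $i$ is accessible from 0 under some $R_n$, and hence under $R$. So 0 is reached from $i$ with probability 1. If $m(i)=0$, then $R$ replaces at once. Bounded convergence gives $E_RC_t\to g$ from every state. QED

## 3. A necessary and sufficient condition

**Theorem 3.1:** For a replacement process with denumerable state space, finite action sets and bounded costs, the following are equivalent.

(i) Some stationary rule is optimal.

(ii) Some rule with finite memory is optimal.

(iii) Either $g$ is attained or no finite set is essential.

When they hold, some stationary rule has $\varphi(i,R)=g$ for all $i$. If in addition some finite set is essential, this rule may be taken deterministic.

**Proof:** Clearly (i) implies (ii). Lemma 1.3 and Theorem 2.2 show that (iii) implies (i) and the last two assertions.

Assume (ii). Under the optimal rule, $(X_t,Z_t)$ is a Markov chain.

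Suppose it cannot reach a positive recurrent state. Then the probability of each state of this chain tends to 0. Since the memory is finite, $P(X_t\in F)\to0$ for every finite $F$. The rule therefore has average cost $g$ for $C+1_F$ as well, and no finite set is essential.

Otherwise, at some time $n$ the chain lies in a certain positive recurrent class with probability $p>0$. The stationary law of this class, together with the action probabilities, gives a unit flow $\mu$. Condition on $(X_n,Z_n)$. Inside the class, the expected average cost converges to $\mu\cdot C$. Outside it, the lower limit is at least $g$ by Lemma 1.1. Fatou's lemma gives

$$g\ge p\,\mu\cdot C+(1-p)g.$$

Hence $\mu\cdot C\le g$, and $g$ is attained. QED

Thus stationary rules can fail only when every minimizing sequence of flows keeps some of its mass in a finite set, and yet no flow is optimal.

## 4. Choice, chance and the machine problem

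Fix a finite set $I_0$ containing 0. The reader may take $I_0=\{0\}$. Call an action a *repair* if it leads into $I_0$ with probability 1, and an *operating action* otherwise.

A *choice state* is a state with at least two operating actions. A *chance state* is a state in which some operating action has at least two possible successors. A state may be both.

**Definition:** A *ladder* is a sequence of states $i_0,i_1,\dots$ such that

(a) each $i_{n+1}$ is a possible successor of $i_n$ under an operating action;

(b) no state occurs infinitely often;

(c) the sequence contains infinitely many choice states and infinitely many chance states.

The definition involves neither the costs nor the sizes of the positive transition probabilities.

**Theorem 4.1:** A replacement process with denumerable state space, finite action sets and no ladder has an optimal stationary rule for every bounded cost function.

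**Proof:** By Theorem 3.1, we may suppose that some finite set $F$ is essential and that $g$ is not attained. We shall find a ladder. Enlarge $F$ so that it contains $I_0$, and put $\eta=g(C+1_F)-g>0$.

*Step 1. A functional equation.* Take regular unit flows with $\mu_n\cdot C\to g$. By Lemma 1.2, $\mu_n(F)\ge g+\eta-\mu_n\cdot C$. Passing to a subsequence, we find $s\in F$ with $\mu_n(s)$ bounded away from 0.

Let $V(i)$ be the infimum of

$$E\sum_{t<\tau_s}(C_t-g),\qquad \tau_s=\min\{t\ge0:X_t=s\},$$

over rules started at $i$ with $E\tau_s<\infty$. Then $V(s)=0$, and $V(i)>-\infty$ by Lemma 1.1.

Consider the rule which replaces, attempts a fixed path from 0 to $s$, and starts again after any deviation. It reaches $s$ from every state in mean time at most some constant $B$. Hence $V\le B$.

We claim that

$$V(i)=\min_K\Big\{C(i,K)-g+\sum_jP(i,j:K)V(j)\Big\}\quad\text{for all } i.\tag{2}$$

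The right side is the infimum defined like $V(i)$, but with the first visit to $s$ at a time $t\ge1$. One inequality follows by conditioning on the first step. For the other, take action $K$, continue nearly optimally from the states of a finite set, and use the fixed rule above from all other states. Then let the finite set increase to $I$. This proves (2) for $i\ne s$.

For $i=s$, the right side is the infimum of the expected sum of $C_t-g$ over an excursion from $s$ to $s$ of finite mean length. Each such expectation is nonnegative, as we see by repeating the excursion forever and applying Lemma 1.1. For $R[\mu_n]$ it equals $(\mu_n\cdot C-g)/\mu_n(s)$, which tends to 0. This proves (2).

Since $-\infty<V\le B$, all the sums in (2) converge absolutely. Let $d(i,K)\ge0$ be the expression in braces minus $V(i)$.

Let $R$ be a stationary deterministic rule which uses only actions with $d=0$, and which chooses a repair whenever some repair has $d=0$. From now on, $P$ is its transition matrix and $E_i$ refers to its chain. Let $\sigma$ and $\sigma^+$ be the first times $t\ge0$ and $t\ge1$, respectively, at which $X_t\in F$.

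*Step 2. The rule $R$ returns to $F$ in finite mean time.* Let $H(i)$ be the infimum, over plans started at $i$, of the expected value of

$$\sum_{t<\tau}\big(C_t+1_F(X_t)-g-\eta\big).$$

Lemma 1.1, applied to $C+1_F$, gives $-\infty<H\le0$. Take one step with $R$, continue nearly optimally on a finite set, and stop elsewhere. Letting the finite set increase gives

$$H(i)\le C(i,R(i))+1_F(i)-g-\eta+PH(i).$$

Therefore $D=V-H$ satisfies

$$PD\le D-\eta+1_F.$$

Cut any rule in the definition of $V(i)$ at its first visit to $F$. The first part contributes at least $H(i)$, and the second at least $\min_FV$. So $D\ge\min_FV$.

Foster's drift criterion now gives $E_i\sigma^+<\infty$ for every $i$. Since $F$ is finite, $R$ has a positive recurrent class meeting $F$. Let $\pi$ be its stationary law.

*Step 3. The value which $R$ fails to collect.* By (2) and $V\le B$,

$$Y_t=\sum_{u<t}(C_u-g)+V(X_t)$$

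is a martingale under $R$. Let $\theta\le\sigma$ be a possibly randomized stopping time. Since $Y_{\theta\wedge n}\le\sigma+B$, Fatou's lemma shows that $Y_\theta$ is integrable and

$$E_iY_\theta\ge V(i).\tag{3}$$

Put $W(i)=E_iY_\sigma$ and $w=W-V$. Then $w$ is finite and nonnegative, and $w=0$ on $F$. Outside $F$, both $W$ and $V$ satisfy $f=C(\cdot,R(\cdot))-g+Pf$. Hence $w=Pw$ outside $F$.

We claim that $w$ is not identically 0. If it were, then for each $x\in F$,

$$E_x\sum_{t<\sigma^+}(C_t-g)=V(x)-E_xV(X_{\sigma^+}).$$

Multiply by $\pi(x)$ and sum over $x\in F$. The right side gives 0, because the restriction of $\pi$ to $F$ is invariant for the chain observed on $F$. By Kac's formula the left side gives $\sum_i\pi(i)C(i,R(i))-g$. So $g$ would be attained, contrary to our assumption.

*Step 4. Nothing is lost before a choice state is reached.* Let $\Gamma$ consist of $F$, the choice states, and the states in which $R$ repairs. Let $\zeta\le\sigma$ be the first time $t\ge0$ with $X_t\in\Gamma$. We claim that

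$$w(i)=E_i\,w(X_\zeta).\tag{4}$$

We may assume $i\notin\Gamma$. Outside $\Gamma$ there is exactly one operating action, $R$ takes it, and every repair has $d>0$.

Let $R^k$ be a rule that comes within $1/k$ of the infimum defining $V(i)$. Before time $\zeta$, it can depart from $R$ only by repairing. We may therefore run it along the $R$-chain. Let $\tau_k$ be the first time before $\zeta$ at which it repairs, with $\tau_k=\infty$ if there is none, and let $K_k$ be the repair it uses.

Bounding the later costs of $R^k$ from below by $V$ gives

$$V(i)+\frac1k\ \ge\ E_i\Big[Y_{\zeta\wedge\tau_k}+d(X_{\tau_k},K_k)\,1\{\tau_k<\zeta\}\Big].\tag{5}$$

By (3), the second term in the bracket has expectation at most $1/k$. On $\{\tau_k<\zeta\}$, this term is at least

$$\min\{d(X_t,K): t<\zeta,\ K\text{ a repair at }X_t\}.$$

This random variable does not depend on $k$ and is positive almost surely. Hence $P(\tau_k<\zeta)\to0$.

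Outside the event $\{\tau_k<\zeta\}$, the bracket in (5) equals $Y_\zeta$. On that event its absolute value is at most $\zeta+\max_F|V|$, because repairs lead into $F$. Letting $k\to\infty$ gives $V(i)\ge E_iY_\zeta$. By (3), equality holds.

The strong Markov property gives $W(i)=E_i\big[\sum_{t<\zeta}(C_t-g)+W(X_\zeta)\big]$. Subtracting $V(i)=E_iY_\zeta$ proves (4).

*Step 5. The ladder.* Let $J=\{i:w(i)>0\}$. This set is nonempty and disjoint from $F$. The rule $R$ never repairs in $J$, since $w=Pw$ there and $w$ vanishes on $I_0$. So every state of $J\cap\Gamma$ is a choice state.

Define a stochastic matrix on $J$ by

$$P^*(i,j)=P(i,j)\,w(j)/w(i).$$

The $P^*$-probability of a finite path from $i$ to $j$ within $J$ is $w(j)/w(i)$ times its $P$-probability. Also, outside $F$ the $P$-chain cannot pass from a zero of $w$ into $J$. Start the $P^*$-chain at any $i\in J$. It has three properties.

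- Its expected number of visits to $j$ is at most $E_i\sigma\cdot w(j)/w(i)$, which is finite.
- It reaches $\Gamma$, and hence a choice state, with probability $E_iw(X_\zeta)/w(i)$. By (4), this probability is 1.
- It reaches a chance state. Until it does so, it follows the same deterministic path as the $P$-chain. That path stays in $J$, so it cannot go on forever, since $E_i\sigma<\infty$.

By the Markov property, choice states and chance states are both visited infinitely often, while each single state is visited only finitely often. Almost every path of the $P^*$-chain is therefore a ladder. QED

**Corollary 4.2:** Let the state space be denumerable, the action sets finite and the costs bounded. A replacement process has an optimal stationary rule in each of the following cases.

(i) It is a machine problem, with an arbitrary Markov chain for the condition of the machine.

(ii) More generally, all but finitely many states have at most one action besides repairs into a fixed finite set.

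(iii) In all but finitely many states, every action has a deterministic outcome.

**Proof:** In (i) and (ii) there are only finitely many choice states. In (iii) there are only finitely many chance states. QED

The absence of a ladder is sufficient but not necessary, as constant costs show. The exact condition is that of Theorem 3.1.

## 5. Counterexamples

The first example shows that Corollary 4.2(i) does not hold for deterministic rules, or for realized costs, and that stationarity can have a high price.

**Example 5.1:** The state is the age $i=0,1,\dots$ of the machine, and keeping moves $i$ to $i+1$. Let $u(i)$ be the distance from $i$ to the set $\{0,2,4,8,\dots\}$. Keeping costs $\frac12\big(1+u(i+1)-u(i)\big)$, which is 0 or 1. Replacing costs 1. Put

$$r(N)=E\sum_{t<N}C_t-N/2.$$

Then $g=1/2$, and the following hold.

(a) Some nonstationary rule has $r(N)=O(\sqrt N)$.

(b) Under every optimal stationary rule, the life of a machine is finite almost surely and has infinite mean. Hence no stationary deterministic rule is optimal, and $g$ is not attained.

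(c) The rule which replaces with probability $1/2$ at ages $2,4,8,\dots$, and keeps at all other ages, is optimal. It has $r(N)\le3N/\log N$ for $N\ge2$.

(d) Every optimal stationary rule has $\sum_N r(N)/N^2=\infty$. So $r(N)$ is not $O\big(N/(\log N)^{1+\delta}\big)$ for any $\delta>0$.

(e) Under every optimal stationary rule, $\limsup_N N^{-1}\sum_{t<N}C_t\ge2/3$ almost surely.

**Proof:** Telescoping gives, on every path from 0,

$$2\sum_{t<N}C_t-N=u(X_N)+\sum_{t<N:\ \Delta_t=a_0}\big(1+u(X_t)\big).\tag{6}$$

Thus $r(N)\ge0$ and $g\ge1/2$.

(a) Replace the $n$th machine at the first of the ages $2,4,8,\dots$ that is at least $n$. Up to time $N$, both the number of replacements and the ages are $O(\sqrt N)$. Now (6) gives (a), and shows that $g=1/2$.

(b) Under a stationary rule, the times $L_1,L_2,\dots$ between visits to 0 are independent copies of some $L\le\infty$. If $EL<\infty$, then (6) gives an average cost of at least $\frac12+\frac1{2EL}$.

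If $P(L=\infty)>0$, then almost surely some machine is kept forever. Since $u(3\cdot2^k)=2^k$, we have $u(X_N)/N\to1/3$ along $N=3\cdot2^k$. The average cost is then at least $2/3$.

A deterministic rule has constant $L$, so it is not optimal. By Lemma 1.3, $g$ is not attained.

For the remaining parts, put $G(x)=P(L>x)$ and $\ell(x)=E\min(L,x)$. Let $U(n)$ be the expected number of visits to 0 before time $n$. Wald's identity for the truncated lives gives the first relation below, and the second follows by considering the last visit to 0:

$$n\le U(n)\,\ell(n)\le2n,\qquad P(X_N=a)=P(X_{N-a}=0)\,G(a).$$

(c) Here $1/a\le G(a)\le2/a$ for integers $a\ge1$. Hence $\ell(N)\ge\log N$ and $Eu(X_N)\le EX_N\le2U(N)$. Replacements occur only where $u=0$, so (6) gives $2r(N)\le3U(N)\le 6N/\log N$.

(d) Put $q(a)=G(a)/\ell(a)$ for $a\ge1$. This sequence is nonincreasing, and $q(a)\ge\log\ell(a+1)-\log\ell(a)$. Since $EL=\infty$, its sum diverges. By (6), keeping only the terms with $N<2a$,

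$$2\sum_N\frac{r(N)}{N^2}\ge\sum_N\frac{Eu(X_N)}{N^2}\ge\sum_{a\ge1}u(a)G(a)\frac{U(a)}{4a^2}\ge\frac14\sum_{a\ge1}\frac{u(a)}a\,q(a).$$

We have $u(a)/a\ge1/7$ whenever $5\cdot2^k\le a\le7\cdot2^k$. So the last sum diverges by Cauchy's condensation test.

(e) Put $S_n=L_1+\dots+L_n$. Because $EL=\infty$, we have $\limsup L_{n+1}/S_n=\infty$ almost surely. This is due to Kesten [8], and we include a proof.

Fix an integer $\lambda\ge1$ and put $x_n=\lambda S_n$. Let $A$ be the event that $L_{n+1}\le x_n$ for all large $n$. The conditional Borel–Cantelli lemma gives $\sum G(x_n)<\infty$ almost surely on $A$. The nonnegative variables

$$\xi_n=\min(L_{n+1},x_n)\,G(x_n)/\ell(x_n)$$

have conditional means $G(x_n)$, so $\sum\xi_n<\infty$ almost surely on $A$. On $A$, concavity of $\ell$ gives $\log\ell(x_{n+1})-\log\ell(x_n)\le\lambda\xi_n$ for large $n$. But $\ell(x_n)\to\infty$. Hence $P(A)=0$.

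Now follow a subsequence along which $L_{n+1}/S_n\to\infty$. Choose $a=3\cdot2^k$ with $a<L_{n+1}\le2a$. By (6), the realized average at time $S_n+a$ is at least

$$\frac12+\frac{a}{6(S_n+a)},$$

and this tends to $2/3$. QED

The second example is Ross's Example 5.1 with a replacement action added. It shows that Corollary 4.2(i) fails when two operating actions are allowed in each state.

**Example 5.2:** The states are $0,1,2,\dots$ and $1',2',\dots$. The cost is 1 in state 0 and is 0 elsewhere, whatever the action. Besides $a_0$, the actions are as follows.

- Action 1, available at each $i\ge0$, leads to $i+1$ or to 0 with probability $1/2$ each.
- Action 2, available at each $i\ge1$, leads to $i'$ with probability $1-2^{-i}$, and otherwise to 0.
- The single operating action at $i'$ also leads to $i'$ with probability $1-2^{-i}$, and otherwise to 0.

No rule with finite memory is optimal.

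**Proof:** Let $\mu$ be a unit flow. Put $y_i=\mu(i,2)$ for $i\ge1$, and $y_0=0$. The flow equations give

$$\mu(i+1)\le\tfrac12\big(\mu(i)-y_i\big),\qquad \mu(i')\le(2^i-1)y_i.$$

The first inequality gives $\mu(i)\le2^{-i}\mu(0)$ and, by telescoping, $\sum_i2^iy_i\le\mu(0)$. It follows that $\mu(0)>0$, that $\sum_{i\ge0}\mu(i)\le2\mu(0)$, and that $\sum_i\mu(i')<\mu(0)$. Hence

$$\mu\cdot C=\mu(0)>1/3.$$

The rule which takes action 2 only at $i$, and never replaces, returns to 0 in mean time $3-2^{1-i}$. So $g=1/3$, and $g$ is not attained. The set $\{0\}$ is essential, because $C+1_{\{0\}}=2C$. Theorem 3.1 now applies. The ladder required by Theorem 4.1 is $1,2,3,\dots$. QED
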